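# Session-Fair Online Power Allocation for Modular EV Fast Charging Stations without a Minimum-Request Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular fast charging station shares indivisible power modules among electric vehicles (EVs) whose requests change as they charge. Saner, Soh and Varvitsiotis gave an online policy that is envy-free up to one module (EF1) and Pareto efficient in each time-slot. They bounded its envy over a session only when every EV always requests at least a rounded-up equal share of the station. Without that condition, the envy of their policy, measured in energy, can grow linearly in time.

We give a policy that keeps their guarantees and bounds an EV's session envy in terms of its own charge curve alone, whatever the other requests, the arrivals and the station caps. Let $M$ be the number of modules per port, and measure envy in module-slots. For a non-increasing curve the envy is at most $M$, and no policy that is EF1 and Pareto efficient in each slot can guarantee less than $M-1$. For a single-peaked curve with initial request $\rho$ and peak $M$, it is at most $M(1+2\ln(M/\rho))$. For integer $\rho$ and time-varying caps, this is within a factor of four of the best deterministic online policy of that kind. For arbitrary requests with total rise at most $V$, the additive form of the envy is at most $\lceil M/2\rceil+V$, which is exactly optimal in the same class when $M$ is even. We also give the exact station capacity that proportionality requires.

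## I. Introduction

Fast charging stations (FCSs) for electric vehicles (EVs) often have more port capacity than they can supply at once. In a modular FCS, power comes from identical modules that are reassigned among the ports in every time-slot. A *power allocation policy* chooses the assignment from the requests that the EVs report. It does not know their *charge curves*, which determine how those requests will change with the state-of-charge (SoC).

Because modules are indivisible, some EVs must receive one more than others in a given slot. A driver will hardly notice this unless the differences accumulate. Taking turns does not by itself prevent accumulation. An EV that requests 3.2 modules absorbs all of a third module but only a fifth of a fourth, so a turn lost at the third module is not repaid by a turn won at the fourth. Such fractional requests arise whenever a charge curve tapers. This paper studies how much accumulated envy they force.

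### A. Related Work

Saner, Soh and Varvitsiotis [1] introduced the model used here. Their policy Fair-Opap-M is envy-free up to one module (EF1) and Pareto efficient in each slot, and proportional under a capacity assumption. With one persistent queue, it limits session envy to the energy of one module in one slot [1, Thm. 4]. That theorem requires every connected EV to request at least the rounded-up equal share throughout the comparison window. Its authors point out that this may fail in operation. We know of no later bound that dispenses with the condition.

In temporal fair division, a fixed set of agents has additive values for arriving items. Elkind et al. [2] keep the cumulative allocation EF1 for two item types by running round robin in opposite directions. They also treat values that are single-peaked in time. Choi, Li and Teh [3] extend the two-direction rule to $k$ types and obtain envy-freeness up to $\lceil k/2\rceil$ items online. Cookson, Ebadian and Shah [4] combine per-day and cumulative fairness when the items are known in advance.

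For unrestricted values, Benadè et al. [5] show that an adaptive adversary forces envy of order nearly $\sqrt T$ over $T$ items. Much smaller envy is possible against an oblivious adversary [6].

These results do not cover charging. Drifting requests create unboundedly many item types, and the value of the contested module can oscillate even when every request decreases. In addition, EVs come and go, requests react to earlier allocations, and session envy is not additive over slots.

We borrow three ideas. Round-robin filling with a move-to-back queue is from [1]. Separate orders with opposite orientations are from [2], [3]. An adversary whose values track the current imbalance is from [5].

### B. Contributions

Let $M$ be the number of modules per port. Call a policy *admissible* if it is EF1 and Pareto efficient in every slot.

- We give an admissible deterministic online policy, Fair-Opap-L, which keeps one queue per module level. It is proportional at every capacity at which proportionality can be guaranteed at all (Theorem 1).
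- For arbitrary requests, we bound the additive form of its session envy by $\lceil M/2\rceil+V$, where $V$ is the total rise of the envious EV's request (Theorem 2).
- We bound session envy as defined in [1] for every positive charge curve with a finite growth factor, with no condition on the other EVs (Theorem 3). The bound is at most $M$ for non-increasing curves. Under the condition of [1], we recover its bound of one.
- We prove lower bounds. For non-increasing curves, no admissible policy guarantees less than $M-1$ (Theorem 4). Among deterministic online admissible policies under time-varying caps, the additive bound is optimal for even $M$. In that class, our bound for single-peaked curves with an integer initial request and peak $M$ is optimal within a factor of four (Theorem 5).

Sec. II gives the model and Sec. III the policy. Sec. IV states the session guarantees and Sec. V the lower bounds. Sec. VI compares them, and Sec. VII concludes. All proofs are in the Appendix.

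## II. Preliminaries

Power is measured in modules of rating $p^{\text{mdl}}$. Energy is measured in *module-slots* of size $\Delta T\,p^{\text{mdl}}$, where $\Delta T$ is the slot length. We write $[z]^+=\max(z,0)$.

### A. System Model and Problem Setting

We use the model of [1] in these units. In slot $t$, a set $\mathcal E_t$ of EVs is connected and $c_t\in\mathbb Z_{\ge0}$ modules are available. An allocation consists of integers $0\le m_{i,t}\le M$ with $\sum_i m_{i,t}\le c_t$. In [1], $c_t$ and $M$ are denoted $m^{\text{CS}}_t$ and $m^{\text{port}}$.

EV $i$ holds energy $x_{i,t}$ after slot $t$ and has target energy $\bar x_i$. Its charge curve $\psi_i$, truncated at the port rating, maps stored energy to $(0,M]$. The EV requests $r_{i,t}=\psi_i(x_{i,t-1})$, which need not be an integer, and

$$
x_{i,t}=\min\{x_{i,t-1}+\min(r_{i,t},m_{i,t}),\ \bar x_i\}. \tag{1}
$$

An *online* policy may use everything observed up to the current slot. It knows neither the future caps and arrivals nor the parts of the curves not yet reached.

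Some statements involve the slope condition of [1, Thm. 3], which here reads

$$
\psi_i(z)-\psi_i(z')\le z'-z\qquad\text{for } z<z'. \tag{2}
$$

We assume (2) only where we say so.

### B. Per-Slot Fairness

Within one slot we drop the index $t$ and put $n=|\mathcal E|$. The utility of EV $i$ is $u_i(m)=\min(m/r_i,1)$. The EV is *fulfilled* if $m_i\ge r_i$.

**Definition 1 (Fair Allocation [1]).** An allocation is *fair* if it has the following three properties.

1. **EF1:** $u_i(m_i)\ge u_i(m_j-1)$ for all $i,j\in\mathcal E$.
2. **Pareto efficiency:** no other allocation raises some utility without lowering another.
3. **Proportionality:** $u_i(m_i)\ge u_i(c)/n$ for all $i\in\mathcal E$.

## III. Fair-Opap-L: Online Power Allocation Policy with Level Queues

Round-robin filling gives each unfulfilled EV one module per round. Completing $\ell$ rounds takes

$$
\mu(\ell)=\sum_{k\in\mathcal E}\min(\lceil r_k\rceil,\ell)
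$$

modules. If $c<\mu(M)$, the first round that cannot be completed is the *level* of the slot. The EVs still unfulfilled at the start of that round are the *contenders*, and those served in it are the *winners*.

Fair-Opap-L chooses the winners using $M$ persistent queues $\mathcal Q_1,\dots,\mathcal Q_M$, each of which contains all connected EVs.

> **Algorithm 1: Fair-Opap-L (one slot).**
>
> **Input:** $c$, $\mathcal E$, $\{r_k\}$ and the queues. **Output:** $\{m_k\}$ and the updated queues.
>
> 1. Delete departed EVs from all queues. Insert new EVs one at a time, at the back of every odd-indexed queue and at the front of every even-indexed queue.
> 2. If $c\ge\mu(M)$, set $m_k=\lceil r_k\rceil$ for all $k$ and stop. There are no contenders.
> 3. Let $\ell$ be the least positive integer with $\mu(\ell)>c$, and let $\mathcal U=\{k:\lceil r_k\rceil\ge\ell\}$.
> 4. Set $q=1$ if $r_k\ge\ell$ for all $k\in\mathcal U$. Otherwise set $q=\ell$.
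> 5. Let $\mathcal S$ consist of the first $c-\mu(\ell-1)$ members of $\mathcal U$ in $\mathcal Q_q$.
> 6. Set $m_k=\min(\lceil r_k\rceil,\ell-1)+\mathbf 1[k\in\mathcal S]$ for all $k$.
> 7. Move the members of $\mathcal S$ to the back of $\mathcal Q_q$, keeping their relative order.

Line 5 is well defined because $0\le c-\mu(\ell-1)<\mu(\ell)-\mu(\ell-1)=|\mathcal U|$. Line 4 uses the level's own queue when some contender would absorb only part of the contested module. All other contested slots share $\mathcal Q_1$, which is what preserves the bound of [1].

No sorting is needed. The values of $\mu$ follow from counting the rounded requests, and only one queue is scanned. With linked lists, a slot takes $\mathcal O(n+M)$ time, plus $\mathcal O(M)$ per arrival or departure.

**Assumption 1 (Exact station capacity).** The slot satisfies $n\lfloor c/n\rfloor\ge\min(c,M)$.

**Theorem 1.** *Fair-Opap-L is admissible, and its allocation is fair in every slot that satisfies Assumption 1. If Assumption 1 fails and all EVs request $M$, no proportional allocation exists.*

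*Proof.* See Appendix A. ∎

For a station with $n^{\text{port}}$ ports, [1, Thm. 2] assumes $c\ge M+n^{\text{port}}-1$. This implies Assumption 1, because $n\lfloor c/n\rfloor\ge c-n+1$. With ten ports and $M=4$, it asks for 13 modules, whereas every $c\ge10$ satisfies Assumption 1. Theorem 1 is a small sharpening of the argument in [1]. The main results follow next.

## IV. From Per-Slot to Session Fairness

### A. Session Envy

Fix an ordered pair $(i,j)$ and a window $1,\dots,T$ of shared slots, where slot 1 is the first in which both EVs are connected. We abbreviate $x_t=x_{i,t}$, $r_t=r_{i,t}$, $\psi=\psi_i$ and $\bar x=\bar x_i$. Had EV $i$ received the modules of EV $j$, its energy would have followed

$$
y_0=x_0,\qquad y_t=\min\{y_{t-1}+\min(\psi(y_{t-1}),m_{j,t}),\ \bar x\}. \tag{3}
$$

**Definition 2 (Session Gap and Additive Gap).** The *session gap* is $D_{ij}(T)=y_T-x_T$. The *additive gap* is

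$$
A_{ij}(T)=\sum_{t=1}^T e_t,\qquad e_t=\min(r_t,m_{j,t})-\min(r_t,m_{i,t}).
$$

The session envy of [1, Def. 3] is exactly the normalized session gap:

$$
\operatorname{SessionEnvy}(i,j,T-1)=[D_{ij}(T)]^+\cdot\frac{\Delta T\,p^{\text{mdl}}}{B_i\,\Delta s_i(\boldsymbol p^{\text{port}})}. \tag{4}
$$

Here $B_i$ is the battery capacity and $\Delta s_i(\boldsymbol p^{\text{port}})$ is the SoC gain at full port power over the window. The additive gap is the usual envy of fair division. Unlike $D_{ij}$, it can be computed from the reported requests.

In this notation, [1, Thm. 4] states that the single-queue policy has $D_{ij}(T)\le1$, provided that EV $i$ does not reach its target and

$$
r_{k,t}\ge\big\lceil c_t/|\mathcal E_t|\big\rceil\qquad\text{for all } k\in\mathcal E_t,\ 1\le t\le T. \tag{5}
$$

That policy is Algorithm 1 with $q=1$ in every slot, and it can fail badly without (5). Take $M=4$, two EVs with constant request $3.2$, and caps $5,7,5,7,\dots$. On two ports, these caps meet the capacity assumption of [1]. The EV $j$ at the head of the queue receives $3,3,3,3,\dots$ modules, and the other EV $i$ receives $2,4,2,4,\dots$. Until a target is reached,

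$$
D_{ij}(2k)=k(6-5.2)=0.8k .
$$

The session envy (4) therefore equals $1/8$ on every such window.

### B. Bounded Additive Envy under Arbitrary Requests

An EV with request $r$ absorbs $v_q(r)=\min(r,q)-\min(r,q-1)$ from its $q$-th module. These numbers lie in $[0,1]$, are non-increasing in $q$, and sum to $r$ over $q=1,\dots,M$. Consequently

$$
h(r):=\sum_{q\text{ odd}}v_q(r)\le\min\Big\{\frac{r+1}{2},\ \Big\lceil \frac M2\Big\rceil\Big\}.
$$

The *rise* of EV $i$ over the window is $V=\sum_{t=1}^{T-1}[r_{t+1}-r_t]^+$.

**Theorem 2.** *For arbitrary requests, caps, arrivals and departures, Fair-Opap-L satisfies*

$$
A_{ij}(T)\le h(r_1)+V\le\lceil M/2\rceil+V
$$

*for every ordered pair and every window.*

*Proof.* See Appendix B. ∎

The requests in Theorem 2 need not come from a charge curve. They may, for example, reflect thermal derating.

### C. Bounded Session Envy under Fair-Opap-L

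The session gap is harder to control, because $x_t$ and $y_t$ sample the curve at different points. Where the curve rises, the trajectory that is ahead charges faster and extends its lead. To measure this effect, define for $z\in[x_0,\bar x]$

$$
G(z)=\sup\ \prod_{k=1}^{p}\max\Big\{1,\frac{\psi(z_k)}{\psi(z_{k-1})}\Big\}, \tag{6}
$$

where the supremum is over all finite sequences $x_0=z_0\le\dots\le z_p=z$. We call $\Gamma=G(\bar x)$ the *growth factor*.

A non-increasing curve has $\Gamma=1$. A curve is *single-peaked* if on $[x_0,\bar x]$ it is non-decreasing up to a maximum $P$ and non-increasing afterwards. In that case $\Gamma=P/r_1$. Every positive continuous piecewise-linear curve has finite $\Gamma$.

**Theorem 3.** *Under Fair-Opap-L, the following hold for every ordered pair $(i,j)$ and every window, with arbitrary caps, arrivals and departures. In (a) and (b), the requests of all EVs other than $i$ are arbitrary.*

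*(a) If the curve of EV $i$ has finite growth factor $\Gamma$, then*

$$
D_{ij}(T)\le r_1\Gamma\,(1+2\ln\Gamma).
$$

*In particular, $D_{ij}(T)\le r_1\le M$ for a non-increasing curve, and $D_{ij}(T)\le P(1+2\ln(P/r_1))$ for a single-peaked curve with peak $P$.*

*(b) If the curve of EV $i$ is non-increasing and satisfies (2), then*

$$
D_{ij}(T)\le\frac{r_1+h(r_1)}{2}\le\frac{3r_1+1}{4}.
$$

*(c) If (5) holds, then $D_{ij}(T)\le1$ for every curve.*

*Proof.* See Appendix C. ∎

None of these bounds depends on the window length or on the number of EVs. Substituting them into (4) bounds the session envy. Part (c) recovers the guarantee of [1, Thm. 4] for the new policy, and parts (a) and (b) apply where that theorem does not.

## V. Limits of Session Fairness

Without (5), the session gap must be allowed to grow with $M$. For steep curves, two slots are enough to show this.

**Theorem 4.** *Let $M\ge2$ and $0<\varepsilon\le1$. There is an instance with two EVs, a common non-increasing curve and the constant cap $2M-1$ on which every admissible policy, even one that knows the instance, has $D_{ij}(2)=M-1-\varepsilon$ for some ordered pair.*

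*Proof.* See Appendix D. ∎

The curve in Theorem 4 need not satisfy (2). The next theorem shows that deterministic online policies incur a gap of order $M$ even when (2) holds.

**Theorem 5.** *Let $M\ge2$, $n\ge2$ and $\varepsilon>0$, and fix a deterministic online admissible policy. In each case below, there is an instance with $n$ EVs, a time-varying cap and continuous piecewise-linear curves satisfying (2), on which the inequality holds for some ordered pair and some window.*

*(a) Let $V\ge0$ and $\lambda\in\{1,\dots,M-1\}$. Every request starts at $M$ and has rise at most $V$, the caps lie in $[n\lambda-1,\,nM-1]$, and*

$$
D_{ij}(T)=A_{ij}(T)\ge\frac{M-\lambda+1}{2}+V-\varepsilon .
$$

*If $V=0$, the curves are non-increasing.*

*(b) Let $\rho\in\{1,\dots,M\}$. Every curve is single-peaked with initial request $\rho$ and peak $M$, and*

$$
D_{ij}(T)\ge\frac M2\Big(1+\sum_{\ell=\rho+1}^{M}\frac1\ell\Big)-\varepsilon\ \ge\ \frac M4\Big(1+2\ln\frac M\rho\Big)-\varepsilon .
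$$

*Proof.* See Appendix E. ∎

Take $\lambda=1$ in (a) and compare with Theorem 2. For even $M$ and requests with rise at most $V$, the best worst-case additive gap of a deterministic online admissible policy is exactly $M/2+V$, and Fair-Opap-L attains it.

Very low caps are not the cause of this bound. For $M\ge3$, take $\lambda=2$ and $n^{\text{port}}=n\ge M$. Every cap then meets the capacity assumption of [1], and the lower bound in (a) drops by only $1/2$.

## VI. Results and Discussion

Table I collects the worst-case bounds for $M\ge2$. The lower bounds in the first two rows apply to all admissible policies. The others apply to deterministic online admissible policies under time-varying caps. The lower bound in the first row comes from the first slot of the instance in Theorem 4.

**Table I. Worst-case gaps in module-slots.**

| Setting | Gap | Bound in [1] | Fair-Opap-L | Lower bound |
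|---|---|---|---|---|
| Condition (5) | $D$ | $1$ | $1$ | $1$ |
| Non-increasing curve | $D$ | none | $M$ | $M-1$ |
| Non-increasing curve with (2) | $D$ | none | $(3M+1)/4$ | $M/2$ |
| Single-peaked, integer start $\rho$, peak $M$ | $D$ | none | $M(1+2\ln\frac M\rho)$ | $\frac M4(1+2\ln\frac M\rho)$ |
| Any requests with rise at most $V$ | $A$ | none | $\lceil M/2\rceil+V$ | $M/2+V$ |

The case study of [1] has $M=4$, 25 kW modules and 30 s slots. In that station, an EV with a non-increasing curve could gain less than 0.84 kWh from any other EV's allocation under Fair-Opap-L, however long the window. Under (2), Theorem 3(b) lowers this to 0.625 kWh. These figures are proved bounds, and we report no simulations. The instances of Theorem 5 use very many slots per session, so they limit only guarantees that are uniform in the window length.

## VII. Conclusion

Keeping one queue per module level gives session envy bounds that need no minimum-request condition, while preserving the guarantees of Fair-Opap-M. For non-increasing curves, the bound is within one module-slot of the best possible for admissible policies. For even $M$ and time-varying caps, the additive bound is optimal among deterministic online admissible policies.

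We have not determined the exact constants for non-increasing curves under (2) or for single-peaked curves. A difference of $1/2$ also remains in the additive bound for odd $M$. Theorem 5 does not address randomized policies.

## Appendix

### A. Proof of Theorem 1

If $c\ge\mu(M)$, every utility equals one and all three properties hold. Assume $c<\mu(M)$, and let $\ell$ be the level.

*1) EF1.* A fulfilled EV envies nobody. An unfulfilled EV is a contender and holds at least $\ell-1$ modules, while nobody holds more than $\ell$.

*2) Pareto efficiency.* All $c$ modules are used, and $m_k\le\lceil r_k\rceil$ for every $k$. Raising a utility therefore requires taking a module from some EV $k$. That EV is left with at most $m_k-1<r_k$ modules, so its utility falls.

*3) Proportionality.* This is immediate for a fulfilled EV. Since $n\ell\ge\mu(\ell)>c$, an unfulfilled EV $i$ has $m_i\ge\ell-1\ge\lfloor c/n\rfloor$. Under Assumption 1,

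$$
u_i(m_i)=\frac{m_i}{r_i}\ge\frac{\min(c,M)}{n\,r_i}\ge\frac{\min(c,r_i)}{n\,r_i}=\frac{u_i(c)}{n}.
$$

Now suppose that Assumption 1 fails and all EVs request $M$. Any allocation gives some EV at most $\lfloor c/n\rfloor$ modules. Its utility is then less than $\min(c,M)/(nM)=u_i(c)/n$. ∎

The later proofs also use the following fact.

**Lemma 1 (Forced allocations).** *If $\lceil r_k\rceil\ge\lceil c/n\rceil$ for all $k$, then every EF1 and Pareto efficient allocation uses all $c$ modules and gives each EV $\lfloor c/n\rfloor$ or $\lceil c/n\rceil$ of them.*

*Proof.* Suppose that a module is idle, or that two EVs differ by at least two modules. An EV $k$ with the fewest modules then has $m_k<c/n\le\lceil r_k\rceil$, and hence $m_k<r_k\le M$. In the first case, giving it the idle module contradicts Pareto efficiency. In the second case, EF1 fails for $k$. ∎

### B. Proof of Theorem 2

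Let $a_{q,t}=1$ if $j$ is ahead of $i$ in $\mathcal Q_q$ after slot $t$, and $a_{q,t}=0$ otherwise. Let $a_{q,0}$ describe the order just after line 1 of slot 1. Arrivals and departures of other EVs do not change these indicators. Define

$$
K_t(r)=\sum_{q=1}^M a_{q,t}\,v_q(r).
$$

Each $v_q$ is nonnegative and non-decreasing in $r$, and $\sum_q v_q(r)=r$. Hence, for $r,r'\in(0,M]$,

$$
0\le K_t(r)\le r,\qquad K_t(r')-K_t(r)\le[r'-r]^+ . \tag{7}
$$

By line 1, $j$ is initially ahead of $i$ either in exactly the odd queues or in exactly the even queues. The even-indexed sum of the $v_q(r)$ is at most the odd-indexed sum, so

$$
K_0(r)\le h(r). \tag{8}
$$

**Lemma 2 (One-slot inequality).** *In every slot, $e_t\le K_{t-1}(r_t)-K_t(r_t)$.*

*Proof.* If $i$ is not a contender, it is fulfilled, so $e_t\le0$. It is not moved in any queue, so no indicator increases, and the inequality holds.

Suppose that $i$ is a contender, the level is $\ell$, and queue $q$ is used. We have $v_\ell(r_t)=v_q(r_t)$. Indeed, either $q=\ell$, or $q=1$ and $r_t\ge\ell$, in which case both values equal one. Moreover $m_{i,t}=\ell-1+\mathbf 1[i\in\mathcal S]$ and $m_{j,t}\le\ell-1+\mathbf 1[j\in\mathcal S]$. Therefore

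$$
e_t\le v_q(r_t)\big(\mathbf 1[j\in\mathcal S]-\mathbf 1[i\in\mathcal S]\big).
$$

Only $\mathcal Q_q$ changes, so it suffices to show that $\mathbf 1[j\in\mathcal S]-\mathbf 1[i\in\mathcal S]\le a_{q,t-1}-a_{q,t}$.

- If both EVs win or neither wins, their order is unchanged and both sides are zero.
- If only $j$ wins, it was ahead of the contender $i$ and is now behind. Both sides equal one.
- If only $i$ wins, the left side is $-1$ and the right side is at least $-1$. ∎

Summing Lemma 2 and applying (7) and (8) gives

$$
A_{ij}(T)\le K_0(r_1)+\sum_{t=1}^{T-1}\big(K_t(r_{t+1})-K_t(r_t)\big)-K_T(r_T)\le h(r_1)+V.\qquad∎
$$

### C. Proof of Theorem 3

We may assume $y_T>x_T$. Then $x_T<\bar x$, so (1) gives

$$
x_t-x_{t-1}=\min(r_t,m_{i,t})\qquad(1\le t\le T). \tag{9}
$$

By (3), we also have $0\le y_t-y_{t-1}\le\min(\psi(y_{t-1}),m_{j,t})$. Let $t_0\in\{0,\dots,T-1\}$ be the last index with $y_{t_0}\le x_{t_0}$, and put $r_{T+1}=\psi(x_T)$.

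*1) Part (a).* We rescale the energy axis so that being ahead gives no advantage in charging speed. For $z\le z'$, (6) gives

$$
G(z')\ge G(z)\max\{1,\psi(z')/\psi(z)\}.
$$

Thus $G$ is non-decreasing and $\psi/G$ is non-increasing. Since $G(x_0)=1$, it follows that $\psi\le r_1G$. It also follows that $\min(\psi(z),m)/G(z)$ is non-increasing in $z$ for every $m\ge0$.

Define

$$
\phi(z)=\int_{x_0}^z\frac{d\zeta}{G(\zeta)},\qquad G_t=G(x_t),\qquad \delta_t=r_t\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big)\ge0 .
$$

Using $r_t\le r_1G_{t-1}$ and $1-1/z\le\ln z$, we get

$$
\sum_{t=1}^T\delta_t\le r_1\sum_{t=1}^T\ln\frac{G_t}{G_{t-1}}\le r_1\ln\Gamma. \tag{10}
$$

For the actual trajectory, (9) gives

$$
\phi(x_t)-\phi(x_{t-1})\ge\frac{\min(r_t,m_{i,t})}{G_t}\ge\frac{\min(r_t,m_{i,t})}{G_{t-1}}-\delta_t. \tag{11}
$$

For $t\ge t_0+2$ we have $y_{t-1}>x_{t-1}$, and so

$$
\phi(y_t)-\phi(y_{t-1})\le\frac{\min(\psi(y_{t-1}),m_{j,t})}{G(y_{t-1})}\le\frac{\min(r_t,m_{j,t})}{G_{t-1}}. \tag{12}
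$$

In slot $t_0+1$ we have $y_{t_0}\le x_{t_0}<y_{t_0+1}$. Both $\psi(y_{t_0})$ and $r_{t_0+1}$ are at most $r_1G_{t_0}$. Hence

$$
\begin{aligned}
\phi(y_{t_0+1})-\phi(x_{t_0})
&\le\frac{y_{t_0+1}-y_{t_0}}{G_{t_0}}\le\frac{\min(r_1G_{t_0},\,m_{j,t_0+1})}{G_{t_0}}\\
&\le\frac{\min(r_{t_0+1},\,m_{j,t_0+1})}{G_{t_0}}+r_1-\frac{r_{t_0+1}}{G_{t_0}}.
\end{aligned} \tag{13}
$$

Add (13) to the sum of (12) over $t\ge t_0+2$, and subtract the sum of (11) over $t\ge t_0+1$. With (10), this yields

$$
\phi(y_T)-\phi(x_T)\le r_1-\frac{r_{t_0+1}}{G_{t_0}}+\sum_{t=t_0+1}^T\frac{e_t}{G_{t-1}}+r_1\ln\Gamma. \tag{14}
$$

It remains to bound the weighted sum. By (7), $G_t\ge G_{t-1}$ and $r_{t+1}\le r_tG_t/G_{t-1}$,

$$
\frac{K_t(r_{t+1})}{G_t}-\frac{K_t(r_t)}{G_{t-1}}\le\frac{[r_{t+1}-r_t]^+}{G_t}\le\delta_t .
$$

Divide the inequality of Lemma 2 by $G_{t-1}$, sum, and drop the nonpositive term $-K_T(r_T)/G_{T-1}$. This gives

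$$
\sum_{t=t_0+1}^T\frac{e_t}{G_{t-1}}\le\frac{K_{t_0}(r_{t_0+1})}{G_{t_0}}+\sum_{t=t_0+1}^{T-1}\delta_t\le\frac{r_{t_0+1}}{G_{t_0}}+r_1\ln\Gamma .
$$

Substituting into (14) gives $\phi(y_T)-\phi(x_T)\le r_1(1+2\ln\Gamma)$. Since $G\le\Gamma$, we have $y_T-x_T\le\Gamma(\phi(y_T)-\phi(x_T))$, which proves (a).

*2) Part (b).* Define

$$
W_t=y_t-x_t+K_t(r_{t+1}),\qquad z_t=\min(x_t,y_t),
$$

$$
b_t=\min(\psi(y_{t-1}),m_{j,t})-\min(r_t,m_{j,t}).
$$

The requests are non-increasing, so $K_t(r_{t+1})\le K_t(r_t)$. In slot $t$, the difference $y-x$ increases by at most $e_t+b_t$. Lemma 2 and the monotonicity of $\psi$ therefore give

$$
W_t\le W_{t-1}+b_t,\qquad b_t\le\psi(z_{t-1})-r_t. \tag{15}
$$

For $t\ge t_0+2$ we have $z_{t-1}=x_{t-1}$, so $b_t\le0$. Hence $D_{ij}(T)\le W_T\le W_{t_0+1}$. We bound $W_{t_0+1}$ in two ways.

By (2), the map $z\mapsto z+\min(\psi(z),m)$ is non-decreasing, as in the proof of [1, Thm. 3]. Since $y_{t_0}\le x_{t_0}$, this gives $y_{t_0+1}-x_{t_0+1}\le e_{t_0+1}$. By Lemma 2 and (7),

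$$
W_{t_0+1}\le K_{t_0}(r_{t_0+1})\le r_{t_0+1}. \tag{16}
$$

For the second bound, we show by induction that

$$
W_t+\psi(z_t)\le h(r_1)+r_1\qquad(0\le t\le T). \tag{17}
$$

The case $t=0$ follows from (8). For $t\ge1$ there are three cases.

- Suppose $b_t\le0$. Then $W_t\le W_{t-1}$ and $\psi(z_t)\le\psi(z_{t-1})$, so (17) is preserved.
- Suppose $y_t\ge x_{t-1}$. Then $z_t\ge x_{t-1}$, so $\psi(z_t)\le r_t$. By (15), $W_t+\psi(z_t)\le W_{t-1}+\psi(z_{t-1})$.
- Suppose $b_t>0$ and $y_t<x_{t-1}$. The first condition forces $m_{j,t}>r_t$, so $e_t=r_t-\min(r_t,m_{i,t})$. Lemma 2, (7) and (9) give $K_t(r_t)\le r_t-e_t=x_t-x_{t-1}$. Thus $W_t\le y_t-x_{t-1}<0$, and (17) follows from $\psi(z_t)\le r_1$.

Combining (15) and (17) gives $W_{t_0+1}\le h(r_1)+r_1-r_{t_0+1}$. Averaging this with (16) proves (b).

*3) Part (c).* By (5) and Lemma 1, no EV receives more than $\lceil c_t/|\mathcal E_t|\rceil\le r_t$ modules. Hence $y_t-y_{t-1}\le m_{j,t}=\min(r_t,m_{j,t})$, and (9) gives $D_{ij}(T)\le A_{ij}(T)$.

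If a slot has a winner, that winner holds $\ell$ modules. Then $\ell\le\lceil c_t/|\mathcal E_t|\rceil\le r_{k,t}$ for every $k$, so $q=1$ and $v_1(r_t)=1$. If a slot has no winner, no indicator changes. In both cases, Lemma 2 reads $e_t\le a_{1,t-1}-a_{1,t}$. Summing gives $A_{ij}(T)\le1$. ∎

### D. Proof of Theorem 4

Both EVs start with energy $0$ and have target at least $2M$. Their curve equals $M$ on $[0,M-1]$, equals $\varepsilon$ from $M$ onwards, and is linear in between.

By Lemma 1, in slot 1 one EV $i$ receives $M$ modules and the other EV $j$ receives $M-1$. In slot 2 they request $\varepsilon$ and $M$. Since $M+1\le2M-1$, both can be fulfilled, and Pareto efficiency forces this. In particular, $m_{j,2}=M$.

Thus $x_2=M+\varepsilon$, whereas $y_1=M-1$ and $y_2=2M-1$. ∎

### E. Proof of Theorem 5

We make $D_{ij}+D_{ji}$ large for every pair, whichever EVs the policy favors. We first analyze an abstract game and then realize it with charge curves.

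*1) Sweeps.* There are $n$ EVs and real numbers $Z_{ij}$ for $i\ne j$. Fix $0<\alpha<\beta\le1$ and a positive integer $N$, and put $\theta=(\beta-\alpha)/N$.

A *sweep over $[\alpha,\beta]$* is a sequence of contests, in each of which the policy singles out one EV. Let $L_k$ count the times EV $k$ has been singled out so far in the sweep.

- In a *falling* sweep, EV $k$ enters each contest with weight $w_k=\beta-\theta L_k$. The EV singled out receives one module fewer than each of the others.
- In a *rising* sweep, EV $k$ enters each contest with weight $w_k=\alpha+\theta L_k$. The EV singled out receives one module more than each of the others.

Each contest adds $w_i(m_j-m_i)$ to $Z_{ij}$. The sweep ends as soon as some $L_k$ equals $N$. It has at most $nN$ contests, and all weights lie in $[\alpha,\beta]$.

**Lemma 3 (Gain of a sweep).** *Let $C>0$ and $0<\eta<1$. Choose integers $H>(2C+1)/\alpha$ and $N\ge2H^2/\eta$. Suppose that $Z_{ij}+Z_{ji}\ge0$ at the start of a sweep, and that $Z_{ij},Z_{ji}\le C$ at the start and after every contest. Then the sweep increases $Z_{ij}+Z_{ji}$ by at least $(1-\eta)(\beta-\alpha)$.*

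*Proof.* Put $\Lambda=L_i-L_j$. In either kind of sweep, singling out $i$ adds $-\theta\Lambda$ to $Z_{ij}+Z_{ji}$ and then increases $\Lambda$ by one. Singling out $j$ adds $\theta\Lambda$ and then decreases $\Lambda$ by one. Singling out another EV changes neither quantity. By induction, the total change of $Z_{ij}+Z_{ji}$ since the start of the sweep is

$$
\frac\theta2\big(L_i+L_j-\Lambda^2\big). \tag{18}
$$

We claim that $|\Lambda|<H$ throughout. Otherwise, consider the contests up to and including the first one after which $|\Lambda|=H$. During this period, (18) gives $Z_{ij}+Z_{ji}\ge-\theta H^2/2\ge-1$. Hence $Z_{ij}$ stays in $[-C-1,C]$.

Let $\Delta_s$ be the change of $Z_{ij}$ in contest $s$ of this period, and let $w_{i,s}$ be the weight of $i$ in that contest. The contest changes $\Lambda$ by $\Delta_s/w_{i,s}$ in a falling sweep, and by $-\Delta_s/w_{i,s}$ in a rising sweep. Therefore

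$$
H=\Big|\sum_s\frac{\Delta_s}{w_{i,s}}\Big|=\Big|\int_0^{1/\alpha}\sum_{s:\,1/w_{i,s}>\xi}\Delta_s\ d\xi\Big| .
$$

The weights $w_{i,s}$ are monotone in $s$, so the inner sum runs over consecutive contests. It is thus a difference of two values of $Z_{ij}$, and its absolute value is at most $2C+1$. This gives $H\le(2C+1)/\alpha$, a contradiction.

We apply the lemma only when its hypotheses hold for all pairs, and we read them in that sense. The claim then holds for all pairs. At the end some $L_k$ equals $N$, so $L_i,L_j\ge N-H$. By (18), the gain is at least

$$
\frac\theta2(2N-2H-H^2)\ge(\beta-\alpha)\Big(1-\frac{3H^2}{2N}\Big)\ge(1-\eta)(\beta-\alpha).\qquad∎
$$

*2) Realization by charge curves.* All $n$ EVs connect in slot 1, and no others arrive. Their curves take values in $[\lambda,M]$, with $\lambda=1$ in part (b). We build each curve during the execution from constant plateaus joined by linear ramps. The *trajectories of EV $k$* are its actual trajectory (1) and its $n-1$ trajectories (3) under the other EVs' allocations.

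The list of sweeps is fixed in advance, so the number of contests is at most some $J$ known in advance. Put $R=MJ$. We maintain $|D_{ij}|\le R$ between the operations below.

Call the system *ready* if, for each $k$, the last plateau of $\psi_k$ extends from at least $R$ below the EV's energy to $R+M$ above it. Write $r_k$ for the height of this plateau. We start in a ready state. In such a state, all trajectories of EV $k$ lie on its last plateau, and they still do after one more slot. We use three operations.

- **Contest at level $\ell$.** This is one slot, started in a ready state with all $r_k\in(\ell-1,\ell]$. The cap is $n\ell-1$ or $n(\ell-1)+1$. By Lemma 1, all EVs receive $\ell-1$ or $\ell$ modules. Exactly one receives $\ell-1$ under the first cap, and exactly one receives $\ell$ under the second. Both $D_{ij}$ and $A_{ij}$ change by $(r_i-\ell+1)(m_j-m_i)$.

- **Throttled transition.** To move to heights $r'_k\in[\lambda,M]$, append to each curve a ramp of length $M$ and a plateau of height $r'_k$. Hold the cap at $n\lambda$ until every EV is at least $R$ beyond its ramp. By Lemma 1, each EV receives exactly $\lambda$ modules per slot. Every trajectory therefore advances by $\lambda$ per slot, and $D_{ij}$ and $A_{ij}$ are unchanged.

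- **Saturated transition.** This is used only when $\ell-1<r_k\le r'_k\le\ell$ for all $k$. Append a ramp of length exactly $r_k$, ending at a point $z^*_k$, and then a plateau of height $r'_k$. Hold the cap at $n\ell$ until every EV is at least $R$ beyond its ramp. By Lemma 1, each EV receives $\ell$ modules per slot, so each trajectory of EV $k$ follows $z\mapsto z+\psi_k(z)$.

  Put $g(\xi)=z^*_k+r_k\xi$ for $\xi\le0$ and $g(\xi)=z^*_k+r'_k\xi$ for $\xi\ge0$. The ramp is $g([-1,0])$. On the ramp and on the two adjacent plateaus,
  $$\psi_k(g(\xi))=g(\xi+1)-g(\xi).$$
  So each slot adds one to the $\xi$-coordinate of every trajectory, and differences in this coordinate are preserved. Provided that $|D_{kj}|r'_k/r_k\le R$, all trajectories end on the new plateau. The transition then multiplies $D_{kj}$ by exactly $r'_k/r_k$.

After either transition, we end each new plateau $R+M$ above the EV's energy, so the system is ready again.

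A contest changes $D_{ij}$ by at most one. Saturated transitions will occur only while the plateau heights are non-decreasing within $[1,M]$, so their factors have product at most $M$. This verifies both $|D_{ij}|\le MJ=R$ and the proviso above.

Every descending ramp has slope at least $-1$, so (2) holds. In a transition, each EV advances by at least one unit per slot. The total number of slots is therefore bounded in advance, and we fix targets too large to be reached. At the end, each last plateau is extended to the target.

The curves are only ever extended beyond the points already visited. Since the policy is deterministic and online, running it on the finished curves and caps reproduces the constructed execution.

*3) Part (a).* Put $C=(M-\lambda+1)/2+V$. If some $D_{ij}$ ever exceeds $C$, we are done, so assume that none does. Take $Z_{ij}=D_{ij}$ and use only throttled transitions. Then $D_{ij}=A_{ij}$ at all times. At level $\ell$, the weight $w_k$ is realized by the request $\ell-1+w_k$.

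Fix a small $\eta>0$, choose each sweep's $N$ by Lemma 3, and run the following stages.

1. If $V>0$, choose an integer $p>V$. Repeat $p$ times a falling sweep followed by a rising sweep, both at level $M$ and over $[1-V/p,\,1]$.
2. For $\ell=M,M-1,\dots,\lambda+1$, run a falling sweep at level $\ell$ over $[\eta,1]$.
3. Lower all requests to $\lambda$ and run one contest with cap $n\lambda-1$.

Every request starts at $M$. It rises by $V/p$ in each repetition of stage 1, counting its return to $M$, and never rises otherwise. All caps lie in $[n\lambda-1,nM-1]$.

The sums $D_{ij}+D_{ji}$ start at zero, and each sweep increases all of them. Lemma 3 therefore applies to every sweep in turn. After stage 2, every pair satisfies

$$
D_{ij}+D_{ji}\ge(1-\eta)^2(2V+M-\lambda).
$$

In stage 3, let $i$ be the EV with fewer modules, and let $j$ be any other EV. The contest increases $D_{ij}$ by one. So either $D_{ij}$ after the contest or $D_{ji}$ before it is at least

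$$
\tfrac12\big((1-\eta)^2(2V+M-\lambda)+1\big).
$$

For small $\eta$, this is at least $C-\varepsilon$.

*4) Part (b).* Put $\Sigma=\sum_{\ell=\rho+1}^M1/\ell$ and $C=M(1+\Sigma)/2$. Again assume that no $D_{ij}$ ever exceeds $C$. All requests start at $\rho$.

We first raise the requests to $M$. During this ascent, take $Z_{ij}=D_{ij}/r_i$, where $r_i\ge1$ is the current plateau height. Then $Z_{ij}\le C$, and saturated transitions leave $Z_{ij}$ unchanged. A contest at level $\ell\ge2$ adds $w_i(m_j-m_i)$ to $Z_{ij}$, where

$$
w_i=1-\frac{\ell-1}{r_i}.
$$

This formula is an increasing bijection from requests in $(\ell-1,\ell]$ to weights in $(0,1/\ell]$. For $\ell=\rho+1,\dots,M$, carry out the following steps.

1. Use a throttled transition to raise all requests from $\ell-1$ to $(\ell-1)/(1-\eta/\ell)$. This multiplies every $Z_{ij}$ by $1-\eta/\ell\ge1-\eta$.
2. Run a rising sweep at level $\ell$ over $[\eta/\ell,\,1/\ell]$, with saturated transitions between its contests.
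3. Use a saturated transition to raise all requests to $\ell$.

The sums $Z_{ij}+Z_{ji}$ are nonnegative at the start of each sweep. By Lemma 3, step 2 adds at least $(1-\eta)^2/\ell$ to each of them. At the end of the ascent all requests equal $M$, so

$$
D_{ij}+D_{ji}\ge(1-\eta)^{M+2}M\Sigma\qquad\text{for every pair.}
$$

Now run stages 2 and 3 of part (a), with $\lambda=1$ and $Z_{ij}=D_{ij}$. The resulting curves are single-peaked with peak $M$. As before, some session gap is at least

$$
\tfrac12\big((1-\eta)^{M+2}M\Sigma+(1-\eta)^2(M-1)+1\big),
$$

which is at least $C-\varepsilon$ for small $\eta$.

Finally, the convexity of $1/z$ gives

$$
\ln\frac M\rho\le\sum_{\ell=\rho+1}^M\frac12\Big(\frac1{\ell-1}+\frac1\ell\Big)\le\Sigma+\frac12 .
$$

Hence $C\ge\frac M4\big(1+2\ln(M/\rho)\big)$. ∎
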